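# Time-Invariant Lyapunov Characterization for ISS with Proportional Recovery of Impulsive Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when input-to-state stability (ISS) of an impulsive switched system can be certified by finitely many time-invariant Lyapunov functions. The system has finitely many time-invariant, locally Lipschitz modes, its flows and jumps may both be unstable, and the switching signal belongs to an arbitrary class. ISS is uniform over the class, with decay measured in elapsed time plus number of jumps. We prove that a time-invariant vector ISS-Lyapunov function with an exponentially stable linear positive comparison system exists if and only if the system is ISS and has *proportional recovery*. This property says that violating the switching constraint delays convergence at most in proportion to the size of the violation. The comparison system depends only on the constraint and the proportionality constant, and not on the state dimension. For globally Lipschitz systems, we obtain a converse theorem for exponential stability with no further hypothesis. For linear systems, the functions can be chosen quadratic. Finally, we construct a smooth planar system that is uniformly globally asymptotically stable under a minimum dwell time, but for which no finite family of time-invariant functions, with any monotone comparison system, certifies any dwell time.

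**Index Terms.** ISS, impulsive systems, switched systems, converse Lyapunov theorems, vector Lyapunov functions, positive systems.

## I. Introduction

An impulsive switched system alternates between continuous *flows* and instantaneous *jumps*, in an order and at times chosen by a switching signal [2]. Its tolerance to disturbances is commonly expressed by input-to-state stability (ISS) [3]. Often ISS holds only under a constraint on the signal, such as a minimum dwell time, a periodic schedule, or mode-dependent average dwell and leave time (MDADT and MDALT) conditions.

There are two main kinds of Lyapunov certificates for constrained switching. The first assigns one time-invariant function to each mode and bounds its rates along flows and jumps [4]–[6]. These inequalities involve neither the solutions nor the signal, but they are only sufficient. For instance, the system $\dot x=\operatorname{diag}(1,-3)x$ with jumps $x^+=\operatorname{diag}(e^{-2},e^2)x$ at integer times is stable. Yet a scalar time-invariant function with linear rates must be allowed to grow along both its flow and its jumps.

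The second kind of certificate depends on time or on a clock. Ahmed, Bachmann, and Trenn [1] use time-varying functions to give a necessary and sufficient condition for ISS that covers such simultaneous instability. Their functions are tied to one given signal. For unknown signals, they return to one time-invariant function per mode and obtain a sufficient condition only [1, Sec. VI].

This leaves the question whether a certificate can be time-invariant, cover unknown signals and simultaneous instability, and still be necessary. We answer it for vectors of functions that satisfy, for inputs that are small relative to the state,

$$
\frac{\partial V_p}{\partial x}f_p\le \Lambda_pV_p,\qquad V_q\circ g_{pq}\le\Gamma_{pq}V_p,
$$

with constant Metzler matrices $\Lambda_p$ and nonnegative matrices $\Gamma_{pq}$. Throughout, there are finitely many time-invariant, locally Lipschitz modes. ISS is uniform, and decay is measured in time plus number of jumps.

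For every class of signals, we show that such a certificate exists exactly when the system is ISS and recovers from violations of the constraint in proportional time (Theorem 8). Moreover, a single finite-dimensional linear positive system then dominates all nonlinear systems with a given recovery constant. Without proportional recovery, time-invariant certificates can fail to exist, even with nonlinear rates and an arbitrarily long dwell time (Theorem 14). Fig. 1 collects these relations.

$$
\begin{array}{ccc}
\text{ISS and proportional recovery}&\overset{\text{Thm. 8}}{\Longleftrightarrow}&\exists\text{ time-invariant vector function with linear rates}\\[2pt]
\Downarrow\ \ \text{(strict, Thm. 14)}&&\Downarrow\ \ \text{(Thm. 11)}\\[2pt]
\text{ISS}&\Longleftarrow&\exists\text{ causal decreasing functions, uniform in the signal}
\end{array}
$$

*Fig. 1. Relations between the properties studied here.*

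The results compare with earlier work as follows.

- The closest converse theorem is due to Della Rossa and Tanwani [7]. They characterize the scalar inequalities of [4] by a trajectory bound that is exponential in the number of switches, for systems with stable modes and without jumps or inputs. Our estimate (7) is modeled on their bound. We allow arbitrary constraints, unstable flows, jumps, and inputs, and we derive the estimate from a bound on settling times.
- Other converse theorems for constrained switching use flow maps or additional variables such as clocks [8]–[11]. For linear systems under a dwell time, the clock can be discretized without loss [12]. Our inequalities contain neither flow maps nor clocks and apply to nonlinear systems.
- For discrete-time linear systems, finitely many functions indexed by paths or by automaton states are known to suffice [13], [14]. We borrow this indexing. In continuous time, a finite-dimensional positive system must in addition measure real-valued dwell times.
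- The sufficiency of vector Lyapunov functions is classical [15], [16], and a sufficient condition with two functions for simultaneous instability appears in [17]. Our contribution is the converse and the counterexample, neither of which we know from the literature.

Section II fixes the setting. Section III proves sufficiency, and Section IV gives the characterization. Section V constructs the comparison system. Section VI treats decreasing Lyapunov functions and linear systems. Section VII presents the counterexample, and Section VIII concludes. Three technical lemmas are proved in the Appendix.

## II. Preliminaries and Problem Formulation

We write $\mathbb R_+=[0,\infty)$. Unless stated otherwise, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the induced matrix norm. Inequalities and suprema of vectors are componentwise, and $\mathbf 1$ is the vector of ones. A matrix $\Lambda$ is *Metzler* if its off-diagonal entries are nonnegative. In that case $e^{\Lambda t}\ge0$ for $t\ge0$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

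Let $\mathcal M$ be a finite set of modes and $\mathcal Q\subseteq\mathcal M\times\mathcal M$ the set of allowed mode changes. Pairs $(p,p)$ are permitted, so that purely impulsive systems are included. A *switching signal* $\sigma$ consists of instants $0=t_0<t_1<\cdots$ without a finite accumulation point, and modes $p_j$ active from $t_j$ on, with $(p_{j-1},p_j)\in\mathcal Q$. We consider

$$
\Sigma:\quad\begin{cases}\dot x=f_p(x,u)&\text{while mode $p$ is active},\\ x^+=g_{pq}(x,u)&\text{at a change from $p$ to $q$},\end{cases}
$$

where $f_p,g_{pq}:\mathbb R^n\times\mathbb R^{n_u}\to\mathbb R^n$ are locally Lipschitz and vanish at $(0,0)$. We fix an arbitrary set $\Omega$ of switching signals such that each mode occurs in at least one of them.

**Definition 1.** A *word* is a finite sequence of *intervals*

$$
w=(p_0,d_0)(p_1,d_1)\cdots(p_N,d_N),\qquad d_j\ge0,\quad(p_{j-1},p_j)\in\mathcal Q .
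$$

Its *length* is $\ell(w)=N+\sum_jd_j$. If $w$ ends in the mode in which $w'$ starts, the concatenation $ww'$ is obtained by merging the two adjacent intervals. We call $w'$ a *subword* of $w_1w'w_2$. A word is *admissible* if it is a subword of a finite initial part of some $\sigma\in\Omega$, or if it is a *bare jump* $(p,0)(q,0)$.

The length is additive under concatenation, and subwords of admissible words are admissible.

A *solution along $w$* starts at $x_0$, flows in mode $p_0$ for time $d_0$, jumps by $g_{p_0p_1}$, and so on. We denote its terminal state by $x_w$. Its input consists of a bounded measurable function on each interval and a vector for each jump. The norm $\|u\|_\infty$ is the largest of the corresponding essential suprema and vector norms. For $\rho\in\mathcal K_\infty$, a *$\rho$-solution* is a solution with $|u|\le\rho(|x|)$ almost everywhere during flows and immediately before every jump.

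**Definition 2.** The system $\Sigma$ is *ISS over $\Omega$* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions along admissible words satisfy

$$
|x_w|\le\beta(|x_0|,\ell(w))+\gamma(\|u\|_\infty).
$$

It is *exponentially stable over $\Omega$* if there are $K\ge1$ and $\lambda>0$ such that $|x_w|\le Ke^{-\lambda\ell(w)}|x_0|$ for all zero-input solutions along admissible words.

Since subwords are admissible, these bounds are uniform in the initial time and exclude finite escape. Counting jumps in $\ell$ gives the strong notion of ISS of [18]. If the signals in $\Omega$ obey a common average dwell-time bound, it is equivalent to the usual notion with decay in time only.

**Definition 3.** The *defect* of a word $w$ is

$$
D(w)=\inf\Big\{m+\sum_j|d_j-\hat d_j|\Big\}.
$$

The infimum is over all $m\ge1$ and all words $\hat w=(p_0,\hat d_0)\cdots(p_N,\hat d_N)$ that have the same modes as $w$ and are concatenations of $m$ admissible words.

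Thus $D$ counts restarts of the constraint and timing errors. It equals $1$ on admissible words.

Let $\mathcal S$ be the set of modes $p$ for which $(p,d)$ is admissible for every $d$, and let $\mathcal U=\mathcal M\setminus\mathcal S$. There is $d_*<\infty$ that bounds the durations of the modes of $\mathcal U$ in admissible words. We have

$$
D(ww')\le D(w)+D(w'),\qquad D(w)\le2N+1+\sum_{p_j\in\mathcal U}d_j .\tag{1}
$$

For the first inequality, concatenate the approximating words. For the second, set the durations of the modes of $\mathcal U$ to zero and cut the result into single intervals and bare jumps.

**Definition 4.** The system $\Sigma$ has *proportional recovery over $\Omega$ with constant $C>0$* if there is $\rho\in\mathcal K_\infty$ with the following property. For all $r,\varepsilon>0$ there is $T(r,\varepsilon)<\infty$ such that every $\rho$-solution along *any* word $w$ satisfies

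$$
|x_0|\le r,\quad|x_w|\ge\varepsilon\quad\Longrightarrow\quad\ell(w)\le T(r,\varepsilon)+C\,D(w).\tag{2}
$$

**Remark 5.** On admissible words, (2) is uniform attractivity under small state-dependent inputs, as in [19]. On other words, it allows a delay of $C$ per unit of defect. No decay rate is prescribed. The class $\Omega$ may consist of one signal, of all signals with dwell times in a given range, or of all signals that satisfy the MDADT and MDALT conditions of [1] with fixed offsets.

## III. Sufficient Condition for ISS

A *comparison system* of dimension $k$ is a system

$$
\dot v=\Lambda_pv,\qquad v^+=\Gamma_{pq}v\tag{3}
$$

on $\mathbb R^k$ with Metzler matrices $\Lambda_p$ and nonnegative matrices $\Gamma_{pq}$. Its transition matrix along $w$ is

$$
\Psi(w)=e^{\Lambda_{p_N}d_N}\Gamma_{p_{N-1}p_N}\cdots\Gamma_{p_0p_1}e^{\Lambda_{p_0}d_0}\ge0 .
$$

**Definition 6.** Let $V_p:\mathbb R^n\to\mathbb R_+^k$, $p\in\mathcal M$, be continuous, and smooth outside the origin. We call $(V_p)$ a *vector ISS-Lyapunov function with linear rates* over $\Omega$ if there are $\alpha_1,\alpha_2,\rho\in\mathcal K_\infty$ and a comparison system (3) such that:

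1) $\alpha_1(|x|)\le|V_p(x)|\le\alpha_2(|x|)$ for all $p$ and $x$.

2) For $x\ne0$, $|u|\le\rho(|x|)$, all $p\in\mathcal M$, and all $(p,q)\in\mathcal Q$,
$$
\frac{\partial V_p}{\partial x}(x)f_p(x,u)\le\Lambda_pV_p(x),\qquad V_q(g_{pq}(x,u))\le\Gamma_{pq}V_p(x).\tag{4}
$$

3) The system (3) is exponentially stable over $\Omega$.

For $k=1$, these are the familiar multiple Lyapunov functions with linear rates.

**Theorem 7.** If $\Sigma$ has a vector ISS-Lyapunov function with linear rates over $\Omega$, then it is ISS and has proportional recovery over $\Omega$.

*Proof.* We may decrease $\rho$ so that $\rho\le\mathrm{id}$. Then $\rho$-solutions locally satisfy $|\dot x|\le c|x|$, so on each flow interval they are either identically zero or never zero. Variation of constants and (4) give

$$
V_{p_N}(x_w)\le\Psi(w)V_{p_0}(x_0)\tag{5}
$$

for every $\rho$-solution along any word.

**Step 1: ISS.** Let $\|\Psi(w)\|\le Ke^{-\lambda\ell(w)}$ on admissible words. Consider a solution along such a word and put $r=\rho^{-1}(\|u\|_\infty)$. If $|x|>r$ throughout, it is a $\rho$-solution, and (5) gives

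$$
|x_w|\le\alpha_1^{-1}\big(Ke^{-\lambda\ell(w)}\alpha_2(|x_0|)\big).
$$

Otherwise, take the last instant at which $|x|\le r$. If it is followed immediately by a jump, move to the state after this jump. By continuity of the jump maps, the state reached has norm at most $\chi(\|u\|_\infty)$ for a fixed $\chi\in\mathcal K_\infty$. The remainder is a $\rho$-solution along an admissible word. Hence $|x_w|\le\alpha_1^{-1}(K\alpha_2(\chi(\|u\|_\infty)))$. The two bounds give ISS.

**Step 2: Recovery.** Lemma 17, applied to (3), gives $C',\lambda'>0$ such that

$$
\|\Psi(w)\|\le e^{C'D(w)-\lambda'\ell(w)}\tag{6}
$$

for all words. If a $\rho$-solution has $|x_0|\le r$ and $|x_w|\ge\varepsilon$, then (5) and (6) yield $\alpha_1(\varepsilon)\le e^{C'D(w)-\lambda'\ell(w)}\alpha_2(r)$. Taking logarithms gives (2) with $C=C'/\lambda'$. ∎

## IV. Sufficient and Necessary Condition for ISS with Proportional Recovery

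Our main result is that Theorem 7 loses nothing.

**Theorem 8.** For every system $\Sigma$ and class $\Omega$ as in Section II, the following are equivalent:

1) $\Sigma$ is ISS and has proportional recovery over $\Omega$.
2) $\Sigma$ has a vector ISS-Lyapunov function with linear rates over $\Omega$.

If 1) holds with constant $C$, then the comparison system in 2) can be chosen to depend only on $\mathcal M$, $\mathcal Q$, $\Omega$, and $C$. Its dimension depends only on $C$, $d_*$, and the number of modes.

The proof separates the constraint from the dynamics. The following proposition does not involve $\Sigma$ and is proved in Section V.

**Proposition 9.** Let $C>0$ and $s=40$. There are a comparison system that is exponentially stable over $\Omega$, a constant $K$, and a map $z$ from words to $\mathbb R_+^k$ such that:

(a) $z(w')\le\Psi(w)z(ww')$ whenever $ww'$ is defined;

(b) $|z(w)|\le Ke^{s(\ell(w)/2-CD(w))}$ for every word $w$;

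(c) $|z((p,0))|\ge1$ for every mode $p$.

The dimension $k$ depends only on $C$, $d_*$, and the number of modes.

We also use the following smoothing result [21, Thm. B.1]. Let $O\subseteq\mathbb R^n$ be open. Let $F(x,\omega)$ be continuous, and locally Lipschitz in $x$ uniformly for $\omega$ in a compact set. Suppose that $U:O\to\mathbb R$ is locally Lipschitz and that, for each $\omega$, $\nabla U\cdot F(\cdot,\omega)\le a$ almost everywhere, with $a$ continuous. Then, for all positive continuous $\mu_1,\mu_2$ on $O$, there is a smooth $V$ with $|V-U|<\mu_1$ and $\nabla V\cdot F(\cdot,\omega)\le a+\mu_2$ on $O$ for all $\omega$.

*Proof of Theorem 8.* Theorem 7 shows that 2) implies 1). Assume 1). By Lemma 16, there are $\rho,\alpha_1,\alpha_2\in\mathcal K_\infty$, with $\rho$ and $\alpha_1$ locally Lipschitz, such that

$$
\alpha_1(|x_w|)\le e^{C_0D(w)-\ell(w)}\alpha_2(|x_0|),\qquad C_0=2C,\tag{7}
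$$

for all $\rho$-solutions along all words. The $\rho$-solutions are the solutions with $u=\rho(|x|)\omega$, where $|\omega|\le1$. By (1) and (7), they are uniformly bounded when $|x_0|$ and $\ell(w)$ are bounded, so they do not escape. We apply Proposition 9 with the constant $C_0$.

**Step 1: A first vector function.** Define

$$
U_p(x)=\sup\ \alpha_1(|x_w|)^s\,z(w),\tag{8}
$$

where the supremum is over all words that start in mode $p$ and all $\rho$-solutions along them that start at $x$. By (7) and (b), each term has norm at most

$$
Ke^{-s\ell(w)/2}\alpha_2(|x|)^s.\tag{9}
$$

Together with (c), this gives $\alpha_1(|x|)^s\le|U_p(x)|\le K\alpha_2(|x|)^s$.

Take a $\rho$-solution along $w$ and continue it along any word $w'$. By (a) and $\Psi(w)\ge0$,

$$
\alpha_1(|x_{ww'}|)^sz(w')\le\Psi(w)\,\alpha_1(|x_{ww'}|)^sz(ww')\le\Psi(w)U_{p_0}(x_0).
$$

The supremum over all continuations gives

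$$
U_{p_N}(x_w)\le\Psi(w)U_{p_0}(x_0).\tag{10}
$$

**Step 2: Lipschitz regularity.** For $\varepsilon\in(0,1/2]$, put $\widetilde U_{p,i}=\max\{U_{p,i},\varepsilon|U_p|\}$. On a compact neighborhood of a point $x\neq0$ that avoids the origin, (9) is smaller than $\varepsilon\alpha_1^s$ once $\ell(w)$ exceeds some $\ell_0$. Omitting these words from (8) changes neither $|U_p|$ nor $\widetilde U_p$ there. The remaining terms, for fixed $w$ and $\omega$, have a common Lipschitz constant in $x$ by Gronwall's inequality. Hence $\widetilde U_p$ is locally Lipschitz and componentwise positive outside the origin, and $|\widetilde U_p|=|U_p|$.

By (10), the upper right Dini derivatives along a $\rho$-solution in mode $p$ satisfy $D^+U_p\le\Lambda_pU_p$ and $D^+|U_p|\le\|\Lambda_p\||U_p|$. Consider the two terms of the maximum that defines $\widetilde U_{p,i}$.

- If the first is active, then $(\Lambda_pU_p)_i\le(\Lambda_p\widetilde U_p)_i$, because $\Lambda_p$ is Metzler.
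- If the second is active, then $(\Lambda_p\widetilde U_p)_i\ge-\varepsilon\|\Lambda_p\||U_p|$.

It follows that

$$
D^+\widetilde U_p\le\Lambda_p\widetilde U_p+2\varepsilon\|\Lambda_p\|\,|\widetilde U_p|\,\mathbf 1.\tag{11}
$$

For $|u|\le\rho(|x|)$, (10) applied to a bare jump gives

$$
\widetilde U_q(g_{pq}(x,u))\le\Gamma_{pq}\widetilde U_p(x)+\varepsilon\|\Gamma_{pq}\|\,|\widetilde U_p(x)|\,\mathbf 1.\tag{12}
$$

**Step 3: Smoothing.** Apply the smoothing result to each $\widetilde U_{p,i}$ on $\mathbb R^n\setminus\{0\}$. Use $F(x,\omega)=f_p(x,\rho(|x|)\omega)$, the bound (11), and $\mu_1=\mu_2=\varepsilon\widetilde U_{p,i}$. Call the result $V_{p,i}$ and set $V_p(0)=0$. Then

$$
\tfrac12\alpha_1(|x|)^s\le|V_p(x)|\le2K\alpha_2(|x|)^s,\tag{13}
$$

and $|\widetilde U_p|\le2\cdot\mathbf 1^\top V_p$. By (11) and (12), the inequalities (4) hold with the matrices

$$
\Lambda_p+c\varepsilon\mathbf 1\mathbf 1^\top,\qquad\Gamma_{pq}+c\varepsilon\mathbf 1\mathbf 1^\top,
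$$

where $c$ depends only on the norms of the $\Lambda_p$ and $\Gamma_{pq}$. By the last assertion of Lemma 17, this comparison system is exponentially stable over $\Omega$ for small $\varepsilon$. The choice of $\varepsilon$ does not involve $\Sigma$. ∎

For an important class of systems, proportional recovery is automatic.

**Corollary 10.** Let all $f_p$ and $g_{pq}$ be globally Lipschitz. Then $\Sigma$ is exponentially stable over $\Omega$ if and only if it has a vector ISS-Lyapunov function with linear rates over $\Omega$ for which $\alpha_1$ and $\alpha_2$ are multiples of the same power function.

*Proof.* Sufficiency follows from (5) with $u=0$. For necessity, raise the estimate of Lemma 17 to the power $1/\lambda'$. This gives (7) with $\alpha_1(r)=\alpha_2(r)=r^{1/\lambda'}$ and $C_0=C'/\lambda'$. Steps 1–3 above and (13) complete the proof. ∎

## V. Construction of the Comparison System

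We first explain the idea behind Proposition 9. The comparison system must decay along admissible words, and it must grow enough along all other words to cover any system that satisfies (7). It therefore has to recognize approximately whether a word is admissible.

We round the durations to a grid, group the intervals into blocks, and give each rounded block a weight that reflects its defect. At every jump, the comparison system branches into all possible guesses for the next rounded duration. A chain of first-order lags then suppresses the wrong guesses. This is the method of stages known from Markov chain approximation [22]. A bounded number of guesses survives at each jump, and the exponent $s$ compensates for them.

*Proof of Proposition 9.* Let $\Delta=1/(12(2C+1))$. Choose an integer $L\ge16C$ and a multiple $T$ of $\Delta$ with $T-1>\max\{d_*,8C\}$. Put

$$
\bar d=\min\{d,T\},\qquad[d]=\Delta\lfloor\bar d/\Delta\rfloor\in\mathcal G:=\{0,\Delta,\dots,T\}.
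$$

The *label* of an interval $(p,d)$ is $(p,[d])\in\mathcal L:=\mathcal M\times\mathcal G$. Set $\eta_p=-1/4$ for $p\in\mathcal S$ and $\eta_p=C$ for $p\in\mathcal U$, and let $\eta(w)=\sum_j\eta_{p_j}d_j$.

**Step 1: Weights.** For a word $B$ with at most $L$ intervals, define

$$
E(B)=C(D(B)+1)-\tfrac12(\ell(B)+1)-\eta(B).
$$

By (1), $E(B)\le2CL$. For $\mathbf b\in\mathcal L^L$, let $c(\mathbf b)\le2CL$ be the supremum of $E(B)$ over all words with label sequence $\mathbf b$. If there is no such word, then $c(\mathbf b)=-\infty$ and $e^{sc(\mathbf b)}=0$.

Let $\mathcal A$ be the set of label sequences with fewer than $L$ entries, including the empty sequence $\emptyset$. For $a\in\mathcal A$, put $c(a)=0$ and $\langle a\rangle=a$. For $\mathbf b\in\mathcal L^L$, put $\langle\mathbf b\rangle=\emptyset$.

Given a word $w$ with intervals $0,\dots,N$, write $N=r+hL$ with $0\le r<L$. Let $B_0$ consist of the intervals $0,\dots,r$. Divide the remaining intervals into consecutive blocks $B_1,\dots,B_h$ of $L$ intervals each, with label sequences $\mathbf b_1,\dots,\mathbf b_h$. Let $a(w)\in\mathcal A$ be the label sequence of the intervals $1,\dots,r$, and put

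$$
P(w)=\eta(w)+\sum_{i=1}^hc(\mathbf b_i).
$$

Consecutive blocks are joined by bare jumps. Hence $D(w)\le\sum_{i=0}^h(D(B_i)+1)$ and $\ell(w)+1=\sum_{i=0}^h(\ell(B_i)+1)$. This gives

$$
CD(w)-\tfrac12(\ell(w)+1)\le\eta(w)+\sum_{i=0}^hE(B_i)\le P(w)+2CL.\tag{14}
$$

**Step 2: The matrices and the map $z$.** Let $\varepsilon>0$ be a constant to be fixed in Step 3. Lemma 18 provides a Metzler matrix $H$, indexed by $0,\dots,M$, and a function $\varphi:\mathbb R_+\to(0,e]^{M+1}$ such that $H\mathbf 1=0$, $\varphi_0(0)=1$, and

$$
\varphi(d)\le e^{Ht}\varphi(d+t),\qquad d,t\ge0.\tag{15}
$$

Moreover, with $\varphi^\nu=\sup\{\varphi(d):[d]=\nu\}$ and $\kappa_\nu(d)=(e^{Hd}\varphi^\nu)_0$ for $\nu\in\mathcal G$,

$$
\kappa_\nu(d)\le e\ \text{ always},\qquad\kappa_\nu(d)\le\varepsilon\ \text{ if }|\nu-\bar d|>2\Delta.\tag{16}
$$

The comparison state is $v=(v_a)_{a\in\mathcal A}$ with $v_a\in\mathbb R^{M+1}$. Let $v_{a,0}$ be the entry of $v_a$ with index $0$, and let $ba$ be the sequence $a$ with the label $b$ placed in front. Define

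$$
(\Lambda_pv)_a=(s\eta_pI+H)v_a,\qquad
(\Gamma_{pq}v)_a=\sum_{b=(q,\nu),\ \nu\in\mathcal G}e^{sc(ba)}\,v_{\langle ba\rangle,0}\,\varphi^\nu ,
$$

and

$$
z(w)_a=\begin{cases}e^{-sP(w)}\varphi(d_0),&a=a(w),\\0,&\text{otherwise.}\end{cases}
$$

Property (b) follows from (14), and (c) follows from $\varphi_0(0)=1$.

Since $\Psi$ is multiplicative and nonnegative, it suffices to prove (a) when $w$ is a single interval or a bare jump. If $w=(p,t)$, then $a(ww')=a(w')$ and $P(ww')=P(w')+\eta_pt$, so (a) reduces to (15).

Now let $w=(p,0)(q,0)$, and let $w'$ start with $(q,d)$. Put $b=(q,[d])$ and $a=a(w')$. Then $a(ww')=\langle ba\rangle$ and $P(ww')=P(w')+c(ba)$. Keeping only the term with label $b$ gives

$$
(\Gamma_{pq}z(ww'))_a\ge e^{sc(ba)}e^{-sP(ww')}\varphi_0(0)\,\varphi^{[d]}\ge e^{-sP(w')}\varphi(d).
$$

All other blocks of $z(w')$ vanish, so (a) holds.

**Step 3: Contraction over one admissible block.** Let $B=(p_1,d_1)\cdots(p_L,d_L)$ be admissible, and put $n_B=\sum_j(1+d_j)$. We claim that $\varepsilon$ can be chosen, independently of $B$, such that

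$$
G(B):=\sum_{\nu\in\mathcal G^L}e^{s(c(\mathbf b_\nu)+\eta(B))}\prod_{j=1}^L\kappa_{\nu_j}(d_j)\le e^{-n_B},\tag{17}
$$

where $\mathbf b_\nu=((p_j,\nu_j))_{j=1}^L$.

Call $\nu$ *close* if $|\nu_j-\bar d_j|\le2\Delta$ for all $j$. There are at most $5^L$ close sequences. Fix one, and let $B'$ be any word with labels $\mathbf b_\nu$ and durations $d_j'$. Then $|\bar d_j-\bar d'_j|\le3\Delta$.

Call the index $j$ *long* if $\max\{d_j,d'_j\}>T$, and *short* otherwise. For a short index, $|d_j-d_j'|\le3\Delta$. For a long index, both durations are at least $T-1>d_*$, so $p_j\in\mathcal S$.

In $B'$, replace $d'_j$ by $d_j$ at the short indices, and cut at both ends of every long interval. The long intervals are admissible, and the other pieces are subwords of $B$. Therefore

$$
D(B')\le1+2\,\#\{\text{long indices}\}+3\Delta\,\#\{\text{short indices}\}.
$$

Consequently $E(B')+\eta(B)\le2C+\sum_je_j$. For a short index,

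$$
\begin{aligned}
e_j&=3C\Delta-\tfrac12(1+d_j')+\eta_{p_j}(d_j-d'_j)\\
&\le-\tfrac12(1+d_j)+3\Delta(2C+1)\le-\tfrac14(1+d_j).
\end{aligned}
$$

For a long index, using $d_j'\ge8C$,

$$
e_j=2C-\tfrac12(1+d'_j)+\tfrac14(d_j'-d_j)\le-\tfrac14(1+d_j).
$$

Since $2C\le L/8\le n_B/8$, the supremum over $B'$ gives $c(\mathbf b_\nu)+\eta(B)\le-n_B/8$. As $s=40$, the close sequences contribute at most

$$
(5e)^Le^{-5n_B}\le e^{-2n_B}\le\tfrac12e^{-n_B}
$$

to $G(B)$.

Every other term in (17) contains a factor $\kappa_{\nu_j}(d_j)\le\varepsilon$. Since $B$ is admissible, $\eta(B)\le(C+\frac14)d_*L-\frac14\sum_jd_j$. These terms therefore contribute at most

$$
\varepsilon\,(e\,\#\mathcal G)^L\exp\!\big(sL(2C+(C+\tfrac14)d_*)\big)\,e^{-10\sum_jd_j}.
$$

This is at most $\frac12e^{-n_B}$ for an $\varepsilon$ that depends only on $C$ and $d_*$, which proves (17). It also shows that $k=(M+1)\,\#\mathcal A$ depends only on the stated quantities.

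**Step 4: Exponential stability.** Let $w$ be admissible. Let $v^j$ be the state of (3) at the end of interval $j$, starting from $v$, and put $y^j=(v^j_{a,0})_{a\in\mathcal A}$. We have $\|e^{Hd}\|=1$, and $e^{s\eta_pd+d}$ is bounded over admissible intervals. Hence there is $K_1\ge1$ with

$$
|v^0|\le K_1e^{-d_0}|v|,\qquad|v^j|\le K_1e^{-(1+d_j)}|y^{j-1}|\quad(j\ge1).\tag{18}
$$

Furthermore, $y^j=Y_jy^{j-1}$, where

$$
(Y_jy)_a=e^{s\eta_{p_j}d_j}\sum_{b=(p_j,\nu),\ \nu\in\mathcal G}e^{sc(ba)}\kappa_\nu(d_j)\,y_{\langle ba\rangle},\qquad\|Y_j\|\le K_1e^{-(1+d_j)} .
$$

Follow a row of a product of these matrices from left to right. Each factor increases the number of entries of the index by one, modulo $L$. After fewer than $L$ factors, the row is therefore supported at the index $\emptyset$. The row $\emptyset$ of $Y_{j+L-1}\cdots Y_j$ is also supported at $\emptyset$. Its entry there is exactly $G(B)$, where $B$ consists of the intervals $j,\dots,j+L-1$.

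Thus (17) applies to all but at most $2L$ factors of $Y_{N-1}\cdots Y_1$. Together with (18), this gives

$$
\|\Psi(w)\|\le K_1^{2L+2}e^{-\ell(w)} .\qquad∎
$$

## VI. Decreasing Lyapunov Functions and Linear Systems

In [1, Sec. V], a scalar function that may increase along solutions is converted into a decreasing one by a correction that depends on the signal. The vector analogue is a weighted maximum, as is customary for positive systems [23]. Its weights are computed from the past of the signal alone.

**Theorem 11.** Let $(V_p)$ be as in Definition 6, with $\rho\le\mathrm{id}$ and $\|\Psi(w)\|\le Ke^{-\lambda\ell(w)}$ on admissible words. For $0<\mu<\lambda$ and $\sigma\in\Omega$, let $\xi$ solve

$$
\dot\xi=(\Lambda_p+\mu I)\xi+\mathbf 1,\qquad\xi^+=e^\mu(\Gamma_{pq}\xi+\mathbf 1),\qquad\xi(0)=\mathbf 1
$$

along $\sigma$. Put $W_\sigma(t,x)=\max_iV_{\sigma(t),i}(x)/\xi_i(t)$. Then there are $c_1,c_2>0$, independent of $\sigma$, such that

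$$
c_1\alpha_1(|x|)\le W_\sigma(t,x)\le c_2\alpha_2(|x|).
$$

Along a $\rho$-solution over any part $w$ of $\sigma$, the final value of $W_\sigma$ is at most $e^{-\mu\ell(w)}$ times its initial value.

*Proof.* Variation of constants gives

$$
|\xi|\le K\Big(1+\frac1{\lambda-\mu}+\frac{e^\mu}{1-e^{\mu-\lambda}}\Big).
$$

We have $\xi\ge\mathbf 1$ initially and after each jump, and $\dot\xi_i\ge1-\|\Lambda_p\|\xi_i$. Hence $\xi_i\ge1/(1+\max_p\|\Lambda_p\|)$. This proves the two bounds.

Let $W_0$ and $\xi_0$ be the values at the start of $w$, and $\xi_w$ the value of $\xi$ at its end. Then $V_{p_0}(x_0)\le W_0\xi_0$ and $\xi_w\ge e^{\mu\ell(w)}\Psi(w)\xi_0$. By (5), $V_{p_N}(x_w)\le W_0e^{-\mu\ell(w)}\xi_w$. ∎

For linear systems, [1, Sec. VI] uses matrix inequalities with one quadratic form per mode. With several quadratic forms, a condition of this type becomes necessary as well. The proof is independent of Proposition 9 and uses invariant polyhedral cones, as in positive realization theory [24]. Here $k$ and the comparison system depend on $\Sigma$.

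**Theorem 12.** Let $f_p(x,u)=A_px+F_pu$ and $g_{pq}(x,u)=J_{pq}x+F_{pq}u$. Then $\Sigma$ is ISS over $\Omega$ if and only if there are positive definite matrices $P_1,\dots,P_k$ and a comparison system, exponentially stable over $\Omega$, such that

$$
A_p^\top P_i+P_iA_p\preceq\sum_j(\Lambda_p)_{ij}P_j,\qquad J_{pq}^\top P_iJ_{pq}\preceq\sum_j(\Gamma_{pq})_{ij}P_j\tag{19}
$$

for all $i$, all $p\in\mathcal M$, and all $(p,q)\in\mathcal Q$.

*Proof.* Assume (19), and put $V_{p,i}(x)=x^\top P_ix$. For $|u|\le\varepsilon|x|$ with $\varepsilon\le1$, the inequalities (4) hold after adding $c\varepsilon\mathbf 1\mathbf 1^\top$ to all comparison matrices, with $c$ independent of $\varepsilon$. For small $\varepsilon$, Lemma 17 and Theorem 7 give ISS.

Conversely, assume ISS and choose $R\ge1$ with $\beta(1,R)\le1/2$. Cut an admissible word into pieces with lengths in $[R,R+1]$ and a shorter remainder. Linearity then gives exponential stability. By Lemma 17, the system

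$$
\dot X=A_pX+XA_p^\top+\varepsilon\operatorname{tr}(X)I,\qquad X^+=J_{pq}XJ_{pq}^\top+\varepsilon\operatorname{tr}(X)I\tag{20}
$$

on symmetric matrices is exponentially stable over $\Omega$ for some $\varepsilon>0$. The adjoints of its right-hand sides are

$$
\mathcal F_p(P)=A_p^\top P+PA_p+\varepsilon\operatorname{tr}(P)I,\qquad\mathcal J_{pq}(P)=J_{pq}^\top PJ_{pq}+\varepsilon\operatorname{tr}(P)I.
$$

Choose $h>0$ with $hA_p^\top A_p\prec\varepsilon I$ for all $p$. For $P\succeq0$ with $\operatorname{tr}P=1$, we have $\mathcal J_{pq}(P)\succ0$ and

$$
P+h\mathcal F_p(P)=(I+hA_p)^\top P(I+hA_p)+h(\varepsilon I-hA_p^\top PA_p)\succ0 .
$$

All these matrices form a compact subset of the open positive definite cone. Cover this subset by finitely many simplices with positive definite vertices $P_1,\dots,P_k$.

By homogeneity, $P_i+h\mathcal F_p(P_i)$ and $\mathcal J_{pq}(P_i)$ are nonnegative combinations of the $P_j$. Therefore

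$$
\mathcal F_p(P_i)=\sum_j(\Lambda_p)_{ij}P_j,\qquad\mathcal J_{pq}(P_i)=\sum_j(\Gamma_{pq})_{ij}P_j
$$

with $\Lambda_p$ Metzler and $\Gamma_{pq}\ge0$. This gives (19).

If $X$ solves (20) from $X=I$, then $v_i=\operatorname{tr}(P_iX)$ solves (3) from a strictly positive vector and decays exponentially along admissible words. Since $\Psi(w)\ge0$, so does $\|\Psi(w)\|$. ∎

## VII. A Stable System Without Time-Invariant Certificates

One might hope to remove proportional recovery from Theorem 8 by allowing nonlinear rates, or by certifying only a longer dwell time. We show that both concessions together are not enough. In this section, $|\cdot|$ is the Euclidean norm, and we consider the system without inputs

$$
\dot x=-x,\qquad x^+=g(x),\qquad x\in\mathbb R^2.\tag{21}
$$

Let $\Omega_2$ be the class of impulse sequences whose consecutive impulses are at least $2$ apart.

**Definition 13.** A *$(k,\tau)$-certificate* for (21) consists of a locally bounded map $V:\mathbb R^2\to\mathbb R^k_+$ that is nonzero outside the origin, an order-preserving semiflow $(\Theta_t)_{t\ge0}$ on $\mathbb R_+^k$, and an order-preserving map $\Gamma:\mathbb R_+^k\to\mathbb R_+^k$. We require that

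$$
V(e^{-t}x)\le\Theta_t(V(x)),\qquad V(g(x))\le\Gamma(V(x))\tag{22}
$$

for all $x$ and $t\ge0$, and that all orbits of $\Gamma\circ\Theta_\tau$ converge to zero.

No continuity is assumed, and the comparison system only has to converge for impulses of period $\tau$.

**Theorem 14.**

1) There is a smooth $g$ such that (21) is ISS, that is, uniformly globally asymptotically stable, over $\Omega_2$, but has no $(k,\tau)$-certificate for any $k\ge1$ and $\tau>0$.
2) For given $k$ and $\tau$, there is a smooth, compactly supported $g$ such that (21) is exponentially stable over $\Omega_2$, but has no $(k,\tau)$-certificate.

The last step of the proof resembles the Ramsey argument for the unbounded dimension of interval orders [25].

*Proof.* **Step 1: The jump map.** Choose pairwise disjoint open sectors indexed by $i\ge1$, and a point $y_i$ in the $i$th sector with $|y_i|=e^i$. Let $O_i$ be the part of this sector where $e^{i-1}<|x|<e^i$. Define the finite unions of segments

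$$
S_j=\bigcup_{i<j}[0,e^{j+1}y_i]\ \cup\bigcup_{j\le i\le2j}[0,e\,y_i].
$$

They increase with $j$. Let $G_j:\mathbb R\to\mathbb R^2$ be a smooth curve, compactly supported in $(e^{j-1},e^j)$, that runs out and back along each segment of $S_j$. Let $\chi_j$ be a smooth function from the unit circle to $[0,1]$, compactly supported in the $j$th sector, with $\chi_j(y_j/|y_j|)=1$. Put

$$
g(x)=\sum_j\chi_j(x/|x|)\,G_j(|x|),\qquad g(0)=0.
$$

The sum is locally finite and vanishes near the origin, so $g$ is smooth. It vanishes outside the sets $O_j$, maps $O_j$ into $S_j$, and maps $(0,y_j]$ onto $S_j$.

**Step 2: Stability.** After a jump from $O_j$, the state lies in $S_j$, on the ray through some $y_i$. If $i\ge j$, its norm at the next impulse is at most $e^{i-1}$, and that impulse sends it to zero.

Hence, if $w$ is admissible with $N\ge1$ jumps and $x_w\ne0$, the jumps start in sets $O_{j_1},\dots,O_{j_N}$ with $j_1>\dots>j_N$. In particular, $N\le j_1\le1+\ln|x_0|$. Each jump multiplies the norm by at most $e^{2j_1+1}$, so

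$$
|x_w|\le e^{(2j_1+2)j_1}e^{-\ell(w)}|x_0|.\tag{23}
$$

For $N=0$, we have $|x_w|=e^{-\ell(w)}|x_0|$. Together these give a $\mathcal{KL}$ bound.

**Step 3: Consequences of a certificate.** Suppose that a $(k,\tau)$-certificate exists. We may replace $V$ by $\sup_{0<\theta\le1}V(\theta x)$. The first inequality in (22) is preserved because $\Theta_t$ is order-preserving.

For the second, let $g(x)\ne0$. As $\theta$ decreases from $1$ to $0$, the point $g(\theta x)$ moves continuously from $g(x)$ to $0$ within one set $S_j$. It therefore passes through all of $[0,g(x)]$, and monotonicity of $\Gamma$ gives the second inequality. The case $g(x)=0$ is immediate. From now on, $V(\theta x)\le V(x)$ for $0<\theta\le1$.

For $j\ge\tau$, put

$$
v_j=\sup_{S_j}V\ne0,\qquad Z_j(t)=\{x:V(x)\le\Theta_t(v_j)\}.
$$

With $I_i=[y_i,e\,y_i]$, these sets have the following properties.

(i) $e^{-t'}Z_j(t)\subseteq Z_j(t+t')$ for $t,t'\ge0$. This follows from (22).

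(ii) $I_i\subseteq Z_j(0)$ for $i\le2j$, because $I_i\subseteq S_j$.

(iii) $I_i\subseteq Z_j(t)$ for $i<j$ and $0\le t\le\tau$. This follows from $e^tI_i\subseteq S_j$ and (i).

(iv) $I_i\cap Z_j(\tau)=\emptyset$ for $i\ge j$.

To prove (iv), suppose that the intersection is nonempty. Then $(0,y_i]\subseteq Z_j(\tau)$. The image of this segment under $g$ is $S_i\supseteq S_j$, so $v_j\le\Gamma(\Theta_\tau(v_j))$. The orbit of $v_j$ is then nondecreasing and cannot converge to zero.

**Step 4: A contradiction.** Choose an integer $M$ such that $h=\tau/M\le2^{-k}$. Put $x_{i,a}=e^{1-ah}y_i\in I_i$ for $a=0,\dots,2^k$. For an integer $J\ge\tau$, color each pair $j<i$ in $\{J,\dots,2J\}$ by the set

$$
\big\{(a,b,c):\ 0\le a\le2^k,\ 0\le b\le M,\ 1\le c\le k,\ \ V_c(x_{i,a})>\Theta_{bh}(v_j)_c\big\}.
$$

The number of possible colors depends only on $k$ and $\tau$. By Ramsey's theorem, if $J$ is large in terms of $k$ and $\tau$, there are $j_1<j_2<j_3<j_4$ all of whose pairs have the same color $\mathcal E$.

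Let $(a,b,c)$ and $(a',b',c)$ belong to $\mathcal E$. Using the pair $(j_3,j_4)$, then (iii), and then the pair $(j_1,j_2)$, we get

$$
V_c(x_{j_4,a})>\Theta_{bh}(v_{j_3})_c\ge V_c(x_{j_2,a'})>\Theta_{b'h}(v_{j_1})_c .
$$

The pair $(j_1,j_4)$ now shows that $(a,b',c)\in\mathcal E$. Thus, for each $c$, the set of pairs $(a,b)$ with $(a,b,c)\in\mathcal E$ is a product $\mathcal A_c\times\mathcal B_c$. It follows that

$$
\{b:x_{j_2,a}\notin Z_{j_1}(bh)\}=\bigcup_{c:\,a\in\mathcal A_c}\mathcal B_c\tag{24}
$$

takes at most $2^k$ values as $a$ varies.

On the other hand, let $r(a)$ be the largest $b\le M$ with $x_{j_2,a}\in Z_{j_1}(bh)$. It exists by (ii), and $r(a)<M$ by (iv). By (i), $r(a+1)\ge r(a)+1$. The $2^k+1$ sets in (24) are therefore distinct. This contradiction proves 1).

For 2), keep only the terms with $j\le2J$ in the definition of $g$. Steps 3 and 4 use only these terms. Since now $j_1\le2J$ in (23), the system is exponentially stable. ∎

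**Remark 15.** A vector ISS-Lyapunov function with linear rates over $\Omega_2$ yields a $(k,2)$-certificate. By Theorem 8, the system in 1) is therefore ISS without proportional recovery. The systems in 2) satisfy Corollary 10. Hence the number of functions in Theorem 8 cannot be bounded in terms of $n$ and $\Omega$ alone, and its dependence on $C$ is unavoidable.

## VIII. Conclusion

For finitely many time-invariant, locally Lipschitz modes and any class of switching signals, time-invariant vector Lyapunov functions with linear rates characterize uniform strong ISS with proportional recovery. The comparison system is determined by the constraint and the recovery constant. ISS alone does not guarantee any finite time-invariant monotone certificate, so time-dependent or clock-dependent functions such as those of [1] cannot be replaced by such certificates in general.

The number of functions in our construction is very large, and we make no claim of computational efficiency. Good bounds on this number remain open, as does an exact characterization for nonlinear monotone comparison systems.

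## Appendix

### A. Technical Lemmas

The first lemma adapts the idea of Sontag's $\mathcal{KL}$ lemma [20] to a time argument that can be negative.

**Lemma 16.** Let $\Sigma$ be ISS and have proportional recovery with constant $C$ over $\Omega$. Then (7) holds with $C_0=2C$ for some $\rho,\alpha_1,\alpha_2\in\mathcal K_\infty$, where $\rho$ and $\alpha_1$ are locally Lipschitz.

*Proof.* Decrease $\rho$ from Definition 4 so that it is locally Lipschitz and $\gamma\circ\rho\le\mathrm{id}/2$. Let $X$ be the maximum of $|x|$ on a $\rho$-solution along an admissible word. ISS gives $X\le\beta(|x_0|,0)+X/2$, so $X\le2\beta(|x_0|,0)$.

Every mode has an admissible interval of positive duration, and bare jumps are admissible. Hence a word of length at most $m$ is a concatenation of a bounded number of admissible words. So there are $\zeta_m\in\mathcal K_\infty$ such that all $\rho$-solutions satisfy

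$$
|x_w|\le\zeta_m(|x_0|)\quad\text{if }\ell(w)\le m.\tag{25}
$$

For $i,j\in\mathbb Z$, let $\theta_{ij}\in[-\infty,\infty)$ be the supremum of $\ell(w)/2-CD(w)$ over all $\rho$-solutions with $|x_0|\le2^i$ and $|x_w|\ge2^j$. It is nondecreasing in $i$. By (2), each term is at most $T(r,\varepsilon)-\ell(w)/2$ whenever $r\ge2^i$ and $\varepsilon\le2^j$. By (25), the lengths involved tend to infinity as $i\to-\infty$ with $j$ fixed, and as $j\to\infty$ with $i$ fixed. In both cases $\theta_{ij}\to-\infty$.

Define numbers $b_j$ as follows.

- For $j<0$, put $b_j=j-\max\{\theta_{|j|,j},0\}$.
- For $j\ge0$, let $b_j$ be the largest $m\in\{1,\dots,j\}$ with $\theta_{mj}\le-2m$, or $0$ if there is none.

Then $b_j\to\infty$ as $j\to\infty$. For each fixed $i$, we also have $\theta_{ij}+b_j\to-\infty$ as $|j|\to\infty$.

It follows that $a_i=\sup_j(\theta_{ij}+b_j)<\infty$ is nondecreasing in $i$. Moreover, $a_i\to-\infty$ as $i\to-\infty$. Indeed, for $i\le0$ the terms with large $|j|$ are bounded by those for $i=0$, and each of the finitely many other terms tends to $-\infty$.

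Choose a locally Lipschitz $\hat\alpha_1\in\mathcal K_\infty$ with $\hat\alpha_1\le e^{b_j}$ on $[2^j,2^{j+1})$. Choose $\hat\alpha_2\in\mathcal K_\infty$ with $\hat\alpha_2\ge e^{a_i}$ on $(2^{i-1},2^i]$. Then

$$
\hat\alpha_1(|x_w|)\le e^{CD(w)-\ell(w)/2}\hat\alpha_2(|x_0|),
$$

where the case $x_0=0$ follows from (25). Squaring gives (7). ∎

**Lemma 17.** Let all $f_p$ and $g_{pq}$ be globally Lipschitz, and let $\Sigma$ be exponentially stable over $\Omega$. Then there are $\rho_0,C'>0$ and $\lambda'\in(0,1)$ such that

$$
|x_w|\le e^{C'D(w)-\lambda'\ell(w)}|x_0|
$$

for all $(\rho_0\,\mathrm{id})$-solutions along all words. In particular, exponential stability of a linear system over $\Omega$ persists under small perturbations of its matrices.

*Proof.* There is $c>0$ such that $|x_w|\le e^{c\ell(w)}|x_0|$ along all words whenever $\rho_0\le1$. Choose $R\ge1$ with $Ke^{-\lambda R}\le1/4$.

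Let $\hat w$ be admissible with $\ell(\hat w)\in[R,R+1]$. Let $w$ have the same modes, and put $\delta=\sum_j|d_j-\hat d_j|$. If $\delta\le1$, compare a $(\rho_0\,\mathrm{id})$-solution along $w$ with the zero-input solution along $\hat w$ from the same point. By Gronwall's inequality, their terminal states differ by at most $c_1(\rho_0+\delta)|x_0|$. Here $c_1\ge1$ depends only on $R$ and the Lipschitz constants.

Put $\rho_0=1/(4c_1)$. Then $|x_w|\le(\frac12+c_1\delta)|x_0|$ for $\delta\le1$. Using the growth bound when $\delta>1$, we find $c_2\ge c$ such that, for all $\delta$,

$$
|x_w|\le\tfrac12e^{c_2\delta}|x_0|.\tag{26}
$$

Now let $w$ be arbitrary, and let $\hat w$ and $m$ be as in Definition 3, with total timing error $\delta$. Cut each of the $m$ admissible factors of $\hat w$ into pieces with lengths in $[R,R+1]$ and a remainder of length less than $R$. Let $h$ be the total number of pieces of the first kind.

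Cut $w$ correspondingly, dividing each $d_j$ in the same proportions as $\hat d_j$, or arbitrarily if $\hat d_j=0$. The timing errors of the pieces then add up to $\delta$. By (26) and the growth bound,

$$
|x_w|\le2^{-h}e^{cRm+c_2\delta}|x_0|,\qquad\ell(w)\le(h+m)(R+1)+\delta .
$$

With $\lambda'=(\ln2)/(R+1)$, this gives $|x_w|\le e^{C'(m+\delta)-\lambda'\ell(w)}|x_0|$ for a constant $C'$. Taking the infimum over $\hat w$ and $m$ proves the estimate.

For the last assertion, add an input to the flow and jump equations of the linear system. Solutions of a slightly perturbed system are then $(\rho_0\,\mathrm{id})$-solutions, and $D=1$ on admissible words. ∎

**Lemma 18.** Let $\Delta,\varepsilon>0$, and let $T$ be a positive multiple of $\Delta$. There are an integer $M$, a Metzler matrix $H$ indexed by $0,\dots,M$ with $H\mathbf 1=0$, and a function $\varphi:\mathbb R_+\to(0,e]^{M+1}$ with $\varphi_0(0)=1$, such that (15) and (16) hold.

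*Proof.* Let $A>0$, and let $\omega=M/T\ge AT$. Define

$$
(Hv)_i=\omega(v_{i+1}-v_i)\quad(i<M),\qquad(Hv)_M=0,
$$

$$
\varphi_i(d)=\exp\!\big(-A(i/\omega-\bar d)^2+A\bar d/\omega\big).
$$

Then $0<\varphi_i\le e$ and $\varphi_0(0)=1$.

We claim that $\varphi'+H\varphi\ge0$ for $d\ne T$. For $d<T$ and $i<M$, the inequality $r-1\ge\ln r$ gives

$$
\frac{(H\varphi)_i}{\varphi_i}\ge\omega\ln\frac{\varphi_{i+1}}{\varphi_i}=-2A(i/\omega-d)-\frac A\omega=-\frac{\varphi_i'}{\varphi_i}.
$$

For $i=M$, the function $\varphi_M$ is nondecreasing. For $d>T$, we have $\varphi'=0$, and $\varphi_i$ increases with $i$. This proves the claim. Hence $t\mapsto e^{Ht}\varphi(d+t)$ is nondecreasing, which gives (15).

The matrix $H$ generates a Poisson process of rate $\omega$ stopped at $M$. Therefore $\kappa_\nu(d)=\mathbb E[\varphi^\nu_{\min\{\Pi,M\}}]\le e$, where $\Pi$ is a Poisson variable with mean $\omega d$. Put $Y=\min\{\Pi/\omega,T\}$. For $d\le T$, Chebyshev's inequality gives

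$$
\Pr\big(|Y-\bar d|\ge\Delta/2\big)\le\frac{4T}{\omega\Delta^2}.
$$

The same bound holds for $d>T$, because $\Pr(Y\le T-\Delta/2)$ decreases with $d$.

Suppose that $|\nu-\bar d|>2\Delta$ and $|Y-\bar d|<\Delta/2$. Then every $d'$ with $[d']=\nu$ satisfies $|Y-\bar d'|\ge\Delta/2$. Consequently,

$$
\kappa_\nu(d)\le e\Big(e^{-A\Delta^2/4}+\frac{4T}{\omega\Delta^2}\Big).
$$

This is at most $\varepsilon$ if we choose first $A$ and then $M$ large enough. ∎
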